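# Purely Private Counting from Anonymous Messages: Superconstant Message Lower Bounds for Small ε or Short Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

In the shuffled model, $(\varepsilon,\delta)$-differentially private counting is possible with near-central accuracy and $1+o(1)$ expected messages per user. We study whether constantly many messages can suffice when $\delta=0$. We consider one-round protocols in which all $n$ users run the same randomizer and send at most $m$ messages in expectation. The analyzer is arbitrary and has mean squared error at most $\eta n$.

For messages of any length, we prove that $\max\{\varepsilon,\eta\}\ge\exp(-O(m^3\log^2 2m))$. Hence, for every constant $m$ and every sufficiently small constant $\varepsilon$, the error is $\Omega(\sqrt n)$, as in the local model. For every $\varepsilon\le1$ and messages of at most $(1-c)\log_2 n$ bits, we prove that mean squared error $n^{1-c}$ requires $\Omega_c(\sqrt{\log n/\log\log n})$ expected messages. These results give the lower bound on expected message count asked for by Ghazi, Kumar and Manurangsi. The case of one fixed $\varepsilon$ with long messages remains open.

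## 1 Introduction

Differential privacy (DP) (Dwork et al., 2006) allows a trusted curator to count the ones among $n$ private bits with error $O(1/\varepsilon)$. Without a curator, in the local model, the error is $\Omega(\sqrt n)$ (Beimel et al., 2008; Chan et al., 2012).

**Shuffled Privacy Model.** In the shuffled model (Bittau et al., 2017; Erlingsson et al., 2019; Cheu et al., 2019), the analyzer receives only the multiset of all messages. Every message must be encrypted and anonymized separately, so the number of messages per user is a principal cost.

**Approximate Privacy.** Ghazi, Kumar, Manurangsi and Pagh (2020b) showed that this cost can be negligible. Their counting protocol has Discrete Laplace error with parameter $(1-\gamma)\varepsilon$ and sends $1+O(\log^2(1/\delta)/(\gamma\varepsilon^2n))$ messages per user in expectation. Protocols with $1+o(1)$ messages followed for real summation (Ghazi et al., 2021) and frequency estimation (Luo et al., 2022). All of them need $\delta>0$.

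**Pure Privacy.** When $\delta=0$, single-message protocols are no better than local ones (Balcer & Cheu, 2020). Ghazi et al. (2020a) obtained error $O_\varepsilon(1)$ with $O_\varepsilon(\log n)$ messages. Ghazi, Kumar and Manurangsi (2023) adapted the protocol of Ghazi et al. (2020b) to obtain near-central error with $O(\log n/\varepsilon)$ expected messages.

The closest earlier lower bound is due to Ghazi et al. (2020a). If users send at most $m$ messages *in the worst case* from an alphabet $\Omega$, then error $n^{1/2-\Omega(1)}$ requires $m^2\log|\Omega|=\Omega(\log n)$. This gives no superconstant bound on $m$ once messages have $\Omega(\log n)$ bits. It also does not apply to the expected number of messages, and Ghazi et al. (2023) ask for a bound that does.

Message lower bounds are known for other tasks, including selection (Chen et al., 2021), exact secure summation (Ghazi et al., 2020c) and unbiased vector summation (Asi et al., 2024). They hold even when $\delta>0$ or a statistical error is allowed, so they do not isolate the cost of pure privacy.

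### 1.1 Main Results

An *$(n,m,\varepsilon,\eta)$-protocol* is a one-round, purely $\varepsilon$-DP shuffled protocol for binary summation with the following properties. All $n$ users run the same randomizer. Each sends at most $m$ messages in expectation, where $m\ge1$ is an integer. The mean squared error (MSE) is at most $\eta n$.

Our main result places no restriction on the messages or the analyzer.

**Theorem 1 (Arbitrary Messages).** *There is an absolute constant $C$ such that every $(n,m,\varepsilon,\eta)$-protocol satisfies*
$$\max\{\varepsilon,\eta\}\ \ge\ \exp\big(-Cm^3\log^2(2m)\big).$$

So for every $m$ there is an $\varepsilon_0>0$ below which $m$ messages force error $\Omega_m(\sqrt n)$. To our knowledge, such a statement was previously known only for a single message.

When the alphabet is small compared to the population, $\varepsilon$ need not be small.

**Theorem 2 (Short Messages).** *There is an absolute constant $C$ such that every $(n,m,\varepsilon,\eta)$-protocol with $\varepsilon\le1$ and message alphabet $\Omega$ satisfies*
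$$\max\{|\Omega|/n,\ \eta\}\ \ge\ \exp\big(-Cm^2\log(2m)\big).$$

**Corollary 3.** *Consider $(n,m,\varepsilon,\eta)$-protocols.*

1. *If $\varepsilon\ge n^{-1/3}$ and the MSE is $O(1/\varepsilon^2)$, then $m\ge(\log(1/\varepsilon))^{1/3-o(1)}$ as $\varepsilon\to0$.*
2. *Fix $c>0$. If $\varepsilon\le1$, the MSE is at most $n^{1-c}$, and messages have at most $(1-c)\log_2n$ bits, then $m=\Omega_c(\sqrt{\log n/\log\log n})$.*

Part 1 follows because $\eta=O(\varepsilon)$ there. Throughout that range, the protocol of Ghazi et al. (2020b) uses $1+o(1)$ messages even with $\delta=\exp(-n^{0.1})$. For constant $\varepsilon$, part 2 is within a nearly quadratic factor of the upper bound of Ghazi et al. (2023).

**Remark.** We do not prove that $m\to\infty$ for a fixed $\varepsilon$, such as $\varepsilon=1$, when $|\Omega|=\Omega(n)$.

### 1.2 Overview of Techniques

**Accuracy Forces Linear Structure.** Over a small alphabet, one more user barely changes the entropy of the transcript. Fourier analysis then assigns a phase to each symbol, so that the product of a user's phases reveals that user's bit. Rounding the phases leaves $O(m)$ symbols. Theorem 2 follows by extending the generating-function argument of Ghazi et al. (2020a) to outputs of unbounded length. The entropy step is in the spirit of Kaimanovich and Vershik (1983), and the conclusion resembles the linear-sketch theorem of Hosseini et al. (2019).

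**Blocks.** Long messages can carry tags that link them, so a phase per symbol need not exist. We divide a user's output into *blocks*. Messages within a block are recognizably related, while different blocks look independent in a crowd. The division is a pointwise version of the partition that governs secret-key capacity (Csiszár & Narayan, 2004; Chan et al., 2015). We then find phases for a random finite sample of blocks. Their distribution is the canonical phase measurement (Holevo, 1982) applied to the square root of the transcript's density.

**Removing the Other Users.** Pure DP constrains even very unlikely events. We use it to compare two partition functions of matchings on any finite set of messages. The other users enter through one parameter, their intensity. We continue this parameter analytically to zero, much as in Barvinok (2016). The resulting inequality concerns a single user, and for small $\varepsilon$ the phases violate it.

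### 1.3 Organization

Section 2 fixes notation. Section 3 proves Theorem 2 and Section 4 proves Theorem 1. Section 5 lists open questions. Deferred proofs appear in Appendices A and B.

## 2 Preliminaries

Logarithms are natural unless a base is shown, and $\mathbb T$ is the complex unit circle. For a vector $z$ and a set $S$, let $z(S)=\prod_{p\in S}z_p$. The total mass of a measure $\nu$ is $|\nu|$.

**Shuffled Model.** The alphabet $\Omega$ is countable. Each user independently maps a bit to a finite multiset of messages, and the analyzer sees the union. The protocol is *$\varepsilon$-DP* if changing one bit changes the probability of every event about the union by a factor of at most $e^\varepsilon$. Additional users can be simulated, so privacy with $n$ users implies privacy with more.

List a user's messages in uniformly random order, and let $P_x(y)$ be the probability of the sequence $y$ on input $x$. Put $P(x,y)=P_x(y)/2$ and $P(y)=\sum_xP(x,y)$. We use accuracy only for uniformly random inputs. The MSE is then at least the expected posterior variance of the sum, and this remains true if extra information is revealed.

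**Observation 4.** *If $\varepsilon\le1$, then $\eta n\ge1/6$. If $\eta<1/8$, then $P(\Omega^\ell)\ge1/(64m)$ for some $1\le\ell\le8m$.*

*Proof.* Given the transcript and all other bits, the first bit has variance at least $e/(1+e)^2>1/6$.

If $P(\emptyset)>3/4$, then both inputs produce the empty output with probability above $1/2$. The expected posterior variance is then at least $n/8$, even without shuffling. So $P(\emptyset)\le3/4$. Lengths above $8m$ have probability at most $1/8$, which leaves mass $1/8$ for the lengths $1,\dots,8m$. ∎

**Poisson Multisets.** A Poisson multiset with intensity $\beta$ on a finite set contains $\mathrm{Poi}(\beta(b))$ copies of each value $b$, independently. We regard the copies as distinct *elements*. We use three standard facts (Last & Penrose, 2017).

- *Mecke formula.* The expected sum of $\phi(V,S)$ over ordered tuples $S$ of distinct elements with values $b_1,\dots,b_j$ equals $\prod_i\beta(b_i)\cdot\mathbb E\,\phi(V+S,S)$. On the right, $S$ consists of new elements with those values.
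- *Cluster formula.* Suppose each element is replaced by a finite cluster of points, possibly weighted. Consider the expected total weight of ordered tuples of distinct points with prescribed values. It is a sum, over partitions of the tuple, of products of the same quantity for tuples within a single cluster.
- *Derivative formula.* For intensity $\lambda\beta$ and $\phi$ of polynomial growth, $\frac{d}{d\lambda}\mathbb E\phi(V)=\sum_b\beta(b)\,\mathbb E[\phi(V+b)-\phi(V)]$.

## 3 A Lower Bound for Short Messages

The first lemma uses only accuracy, and the second uses only privacy.

**Lemma 5.** *If $|\Omega|\le n$, there are $\theta:\Omega\to\mathbb T$ and $c\in\mathbb C$ with*
$$\mathbb E_{(x,y)\sim P}\Big|(-1)^x\prod_j\theta(y_j)-c\Big|^2\le20\eta+40\sqrt{m|\Omega|/n}.$$

**Lemma 6.** *Let $\varepsilon\le1$, and color $\Omega$ with $64m$ colors. Some histogram of colors, of total size at most $8m$, has probability at least $\exp(-O(m^2\log2m))$ under both $P_0$ and $P_1$.*

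*Proof of Theorem 2.* We may assume $|\Omega|\le n$. Divide $\mathbb T$ into $64m$ equal arcs, and color each symbol by the arc containing its phase from Lemma 5. Take the histogram from Lemma 6.

All outputs with this histogram have $\prod_j\theta(y_j)$ within $\pi/8$ of one point $\psi\in\mathbb T$. For one of the two inputs $x$, we have $|(-1)^x\psi-c|\ge1$. That input and histogram contribute at least $\exp(-O(m^2\log 2m))$ to the left side of Lemma 5. ∎

## 4 A Lower Bound for Arbitrary Messages

### 4.1 A Single-User Consequence of Pure Privacy

Fix $\gamma\in(0,1/2]$. For $u\in\Omega^j$, define
$$Q_x(u)=\sum_{k\ge j}\binom kj\gamma^{k-j}\sum_{u'\in\Omega^{k-j}}P_x(u,u'),\qquad Q=\frac{Q_0+Q_1}2 .$$
If each message is discarded with probability $\gamma$, the surviving sequence equals $u$ with probability $(1-\gamma)^jQ_x(u)$. Hence $Q(\Omega^j)\le2^j$.

A *weighted set* $T$ is a finite set of points. Each point $p$ has a symbol $y_p\in\Omega$ and a weight $w_p>0$. For $S\subseteq T$, put
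$$q_x(S)=|S|!\,Q_x(y_S)\,w(S),\qquad q=\frac{q_0+q_1}2,\qquad \mathrm{load}(p)=\sum_{S\ni p}18^{|S|}q(S).$$
Call $T$ *light* if every load is at most $\gamma^m/(20n)$.

**Theorem 7.** *There is an absolute constant $\alpha>0$ such that, for every light $T$ and every $z\in\mathbb C^T$ with all $|z_p|\le1$,*
$$\Big|\sum_{S\subseteq T}\big(q_0(S)-q_1(S)\big)z(S)\Big|\le2(\varepsilon+2e^{-n})^\alpha\Big(1+\sum_{p\in T}\mathrm{load}(p)\Big).$$

### 4.2 Dividing an Output into Blocks

From now on, assume $\varepsilon\le1$ and $\eta<1/8$, and take $\ell$ from Observation 4. Let $\mu$ be the restriction of $P$ to $\Omega^\ell$, and let $\mu_J$ be its marginal on $J\subseteq[\ell]$. Set
$$p_0=\frac{\ell^{-\ell}}{128m},\qquad\kappa=\frac{p_0}{40\ell},\qquad\Delta=(2m)^{C_0m},\qquad\gamma=\frac1\Delta,$$
where $C_0$ is a sufficiently large absolute constant. Constants hidden in $(2m)^{O(m)}$ never depend on $C_0$. Those hidden in $\exp(O(\cdot))$ may.

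**Lemma 8.** *There are a partition $I_1,\dots,I_r$ of $[\ell]$, a finite set $D\subseteq\operatorname{supp}\mu$, and a real number $N$ with*
$$n\exp(-O(m^2\log^22m))\le N\le n/4$$
*that have the following properties. Write $\nu=\mu|_D$. For $U\subseteq[r]$, write $\mu^U,\nu^U$ for the marginals on $\bigcup_{i\in U}I_i$. Let $\mathcal B_i=\operatorname{supp}\nu^i$ and $\mathcal B=\mathcal B_1\times\dots\times\mathcal B_r\subseteq\Omega^\ell$.*

*(a) We have $|\nu|\ge p_0/2$, and $\nu^i\ge\kappa\mu^i$ on $\mathcal B_i$.*

*(b) On $D$, we have $\mu^U\le(N/\Delta)^{|U|-1}\prod_{i\in U}\mu^i$ for every nonempty $U$.*

*(c) Call $(a_i)_{i\in U}$ rigid if $|U|\ge2$ and $\mu^U(a)>(N\Delta)^{|U|-1}\prod_{i\in U}\mu^i(a_i)$. The members of $\mathcal B\setminus D$ with no rigid subfamily have $\mu$-mass at most $|\nu|/6$.*

*(d) There are weights $\omega_j>0$, depending only on $y_{I_i}\in\mathcal B_i$ when $j\in I_i$, and a constant $\Lambda\ge\exp(-O(m^3\log^22m))$, such that*
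$$N\mu_J(y_J)\,\omega(J)\le1\quad(y\in D,\ \emptyset\ne J\subseteq[\ell]),\qquad\omega([\ell])\prod_iN\nu^i(y_{I_i})=\Lambda\quad(y\in\mathcal B).$$

We call the members of $\mathcal B_i$ *blocks of type $i$*.

### 4.3 Phases from Accuracy

Let $N/(20\ell)\le\lambda\le N$. Draw a Poisson multiset of pairs $(x,y)$, with $y\in D$ and intensity $\lambda P(x,y)$. Let $V$ be the multiset of their typed blocks.

Let $\Pi$ be the Poisson law on typed blocks with intensity $\beta(a)=\lambda\nu^i(a)$ for $a\in\mathcal B_i$. Let $L$ be the density of $V$ with respect to $\Pi$. For $y\in\mathcal B$, write $\beta(y)=\prod_i\beta(y_{I_i})$, and let $V+y$ denote $V$ with the $r$ blocks of $y$ added. The symbol $\mathbb E_0$ denotes expectation when $V$ and a second multiset $V'$ are independent with law $\Pi$.

**Lemma 9.** *For $j\le2\ell$, the expected number of ordered tuples of distinct elements of $V$ with values $b_1,\dots,b_j$ is at most $1.01\prod_i\beta(b_i)$. In particular, $\mathbb E_0L(V+y)\le1.01$ for all $y\in\mathcal B$.*

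**Lemma 10.** *If $\eta n\le10^{-5}N|\nu|$, there are $\lambda$ in the above range and a complex function $g$ with $|g|^2=L$ such that*
$$\operatorname{Re}\sum_{x,\ y\in D}(-1)^xP(x,y)\,\mathbb E_0\big[g(V+y)\overline{g(V)}\big]\ge0.9|\nu|.$$

Fix this $\lambda$ and $g$. Put $W=V+V'$, where $V$ has its true law and $V'\sim\Pi$ is independent. Relative to the Poisson law of intensity $2\beta$, the density of $W$ is $2^{-|W|}\sum_{A\subseteq W}L(A)$. By Parseval's identity, we can attach phases $\theta\in\mathbb T^W$ so that the joint density of $(W,\theta)$, relative to that law and Haar measure, is
$$2^{-|W|}\Big|\sum_{A\subseteq W}g(A)\overline{\theta(A)}\Big|^2 .$$

A *transversal* is a set containing one element of each type. For a transversal $S$, integrating $\theta(S)$ against this density gives
$$2^{-|W|}\sum_{A\subseteq W\setminus S}g(A\cup S)\overline{g(A)}.$$
Now apply the Mecke formula. Its factor $2^r\beta(y)$ cancels $2^{-|S|}$, and a uniformly random subset splits the rest of $W$ into two independent copies of $\Pi$. Thus, for every bounded function $\chi$ and every $y\in\mathcal B$,
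$$\mathbb E\sum_{S\text{ with value }y}\chi(W,S)\,\theta(S)=\beta(y)\,\mathbb E_0\big[\chi_y\,g(V+y)\overline{g(V)}\big],\tag{1}$$
where $\chi_y=\chi(V+V'+y,\,y)$.

### 4.4 Combining Privacy and Accuracy

Replace each element of $W$ by one point for each message in its block. Give the point in position $j$ the weight $\xi\omega_j$, where
$$\xi=\frac{N}{6000\,n\,\Delta^{m+2}}.$$
A few deletions make this set light.

**Lemma 11.** *There is a rule, depending only on $W$, that deletes elements of $W$ and has the following properties. Let $\chi(W,S)$ indicate that all of $S$ survives.*

*(i) No rigid family survives.*

*(ii) The points of the surviving elements form a light set $T$ with $\mathbb E\sum_p\mathrm{load}(p)\le1$.*

*(iii) We have $e_0:=\sum_y\nu(y)\,\mathbb E_0[(1-\chi_y)L(V+y)]\le(2m)^{O(m)}\Delta^{-1/2}$.*

*Proof of Theorem 1.* We may assume that $\varepsilon\le1$, that $\eta<1/8$, and that the hypothesis of Lemma 10 holds. Otherwise the theorem follows at once, in the last case from the bounds on $N$ and $|\nu|$.

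Draw independent uniform $\phi_1,\dots,\phi_r\in\mathbb T$. For each surviving element $b$ of type $i$, independently choose phases $z_p$ for its points, uniformly subject to having product $\theta_b\phi_i$. Multiply the sum in Theorem 7 by $\prod_i\overline{\phi_i}$ and average over $\phi$ and $z$.

A set containing a nonempty proper part of some element averages to zero. So does a union of whole elements, unless it is a transversal. Therefore
$$\Big|\sum_{S\text{ transversal}}\chi(W,S)\big(q_0(S)-q_1(S)\big)\theta(S)\Big|\le2(\varepsilon+2e^{-n})^\alpha\Big(1+\sum_p\mathrm{load}(p)\Big),$$
where $q_x$ is evaluated on the points of $S$.

Take expectations, and use (1), Lemma 8(d) and Lemma 11(ii). This gives
$$\ell!\,\xi^\ell\Lambda(\lambda/N)^r\,|\Gamma|\le4(\varepsilon+2e^{-n})^\alpha,\tag{2}$$
where
$$\Gamma=\sum_{y\in\mathcal B}\big(Q_0(y)-Q_1(y)\big)K(y),\qquad K(y)=\mathbb E_0\big[\chi_y\,g(V+y)\overline{g(V)}\big].$$
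By Cauchy–Schwarz and Lemma 9, $|K(y)|\le1.01$. We compare $\Gamma/2$ with the sum in Lemma 10.

- Since $\binom{\ell+j}{j}\le(\ell+1)^j$, replacing $Q_x$ by $P_x$ changes $\Gamma/2$ by at most $1.01(\ell+1)/\Delta$.
- If $y$ has a rigid subfamily, then $K(y)=0$. By Lemma 8(c), the remaining $y\notin D$ contribute at most $1.01|\nu|/6$.
- On $D$, replacing $\chi_y$ by $1$ changes the sum by at most $\sqrt{e_0}$, again by Cauchy–Schwarz.

For large $C_0$, the first and third errors total at most $0.2|\nu|$. Hence $|\Gamma|\ge|\nu|$, and the left side of (2) is at least $\exp(-O(m^3\log^22m))$. Finally, Observation 4 gives $2e^{-n}\le2/n\le12\eta$. So $\varepsilon+12\eta\ge\exp(-O(m^3\log^22m))$. ∎

## 5 Conclusions and Open Questions

With identical randomizers, no absolute constant number of expected messages gives near-central accuracy under pure privacy for every $\varepsilon$. With $o(n)$ message symbols, no constant suffices for any $\varepsilon\le1$.

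The main remaining question is whether $m$ must grow with $n$ for fixed $\varepsilon$ and long messages. Our analytic continuation gives nothing unless $\varepsilon$ is small in terms of $m$. It would also be interesting to determine the correct exponent of $\log(1/\varepsilon)$ in Corollary 3, and to allow different users to run different randomizers.

## A Missing Proofs from Section 3

### A.1 Proof of Lemma 5

Let $S_k\in\mathbb Z^\Omega$ be the transcript of $k$ users with uniform inputs, and let $p_k$ be its law. Let $F_k$ be the posterior mean of their sum and $v_k$ the expected posterior variance. Write $(x,Y)$ for the input and histogram of the next user. Then
$$v_{k+1}-v_k=\mathbb E\big(F_{k+1}(S_k+Y)-F_k(S_k)-x\big)^2,$$
$$H(S_{k+1})-H(S_k)=\mathbb E_Y\,\mathrm{KL}\big(p_k(\cdot-Y)\,\|\,p_{k+1}\big).$$
Put $g_k=\sqrt{p_k}\,e^{i\pi F_k}$. Since $\|\sqrt p-\sqrt{p'}\|_2^2\le\mathrm{KL}(p\|p')$,
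$$\mathbb E\big\|(-1)^xg_k(\cdot-Y)-g_{k+1}\big\|_2^2\le2\pi^2(v_{k+1}-v_k)+2\big(H(S_{k+1})-H(S_k)\big).$$

A nonnegative integer variable with mean $u$ has entropy at most $1+\log(1+u)$. By concavity,
$$H(S_n)\le|\Omega|\big(1+\log(1+nm/|\Omega|)\big)\le2\sqrt{nm|\Omega|}.$$
Also $v_n\le\eta n$. So for some $k<n$, the expected squared norm above is at most $B:=20\eta+40\sqrt{m|\Omega|/n}$.

By Parseval's identity on $\mathbb T^\Omega$,
$$\int\mathbb E\big|(-1)^x\theta^Y\hat g_k(\theta)-\hat g_{k+1}(\theta)\big|^2d\theta\le B\int|\hat g_k(\theta)|^2d\theta .$$
The integrands satisfy the same inequality at some $\theta$ with $\hat g_k(\theta)\ne0$. Take $c=\hat g_{k+1}(\theta)/\hat g_k(\theta)$. ∎

### A.2 Proof of Lemma 6

The generating-function test and the quadratic potential below follow Ghazi et al. (2020a). The linear term in the potential handles unbounded lengths.

Put $k=64m$. Let $p_x$ be the law of the color histogram, let $p=(p_0+p_1)/2$, and let $f_x(z)=\sum_hp_x(h)z^h$ for $z\in(0,1]^k$. Keep each message of color $i$ with probability $z_i$. All messages are kept with probability $\prod_uf_{x_u}(z)$, so privacy gives $e^{-1}\le f_0(z)/f_1(z)\le e$.

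Set $\rho=\log(100k)$ and $\sigma=32\rho m$. Among histograms of size at most $8m$, let $h^*$ maximize
$$p(h)\exp\big(\rho\|h\|_2^2-\sigma\|h\|_1\big).$$
Put $z_i=\exp(2\rho h_i^*-\sigma)\le e^{-\sigma/2}$ and $A=p(h^*)z^{h^*}$. The at most $(k+1)^{2m}$ histograms of size at most $2m$ have total mass at least $1/2$. Hence
$$A\ge\tfrac12(k+1)^{-2m}e^{-2\sigma m}.$$

For histograms of size at most $8m$, maximality gives $p(h)z^h\le Ae^{-\rho\|h-h^*\|_2^2}$. Those other than $h^*$ therefore contribute at most
$$A\big((1+3e^{-\rho})^k-1\big)\le0.04A$$
to $(f_0+f_1)/2$. Larger histograms contribute at most $e^{-4\sigma m}\le0.01A$.

So in each $f_x$, the terms other than $h^*$ total at most $0.1A$. One input has $f_x(z)\ge A$, so both have $f_x(z)\ge A/e$. Both therefore satisfy $p_x(h^*)\ge(1/e-0.1)A\ge A/4$. ∎

## B Missing Proofs from Section 4

### B.1 Proof of Theorem 7

**A test event.** First let $z\in[0,1]^T$, and choose $\sigma>0$ with $\gamma+\sigma\sum_pw_p\le1$. Process each message independently. Discard it with probability $\gamma$. Send it to each point $p$ bearing its symbol with probability $\sigma w_pz_p$. With the remaining probability, declare failure. Also place a dummy at each point independently with probability $b=\sigma/(1+\sigma)$.

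Consider the event that there is no failure and every point receives exactly one item. Since $\sigma(1-b)=b$, its probability is
$$b^{|T|}\sum_{(S_u)}\prod_uq_{x_u}(S_u)z(S_u),$$
where the users $u$ receive pairwise disjoint, possibly empty, sets $S_u\subseteq T$.

Give one user input $x$, and give $k$ others uniform inputs. Call the resulting sum $A_x^k$, and put $A^k=(A_0^k+A_1^k)/2$. For $k\ge n-1$, privacy gives $|A_0^k-A_1^k|\le\varepsilon A^k$. For smaller $k$, the difference is at most $2A^k$.

**Poissonization.** For $R\subseteq T$, define
$$Z(R)=\sum_{\mathcal M}\prod_{S\in\mathcal M}s\,q(S)z(S),$$
where $\mathcal M$ ranges over families of disjoint nonempty subsets of $R$. Let $c_0=q(\emptyset)$. By Jensen's inequality, $c_0\ge\gamma^m$. Separating the users with empty sets gives
$$\sum_k\frac{s^k}{k!}A_x^k=e^{sc_0}\sum_Sq_x(S)z(S)Z(T\setminus S).$$
Terms with $k<n$ have fewer than $n$ empty users. They form at most a $\Pr[\mathrm{Poi}(sc_0)<n]$ fraction of this sum. That fraction is at most $e^{-n}$ when $s\ge s_0:=4n\gamma^{-m}$.

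Define
$$G=\sum_S\big(q_0(S)-q_1(S)\big)z(S)\frac{Z(T\setminus S)}{Z(T)},\qquad B=1+\sum_p\mathrm{load}(p).$$
Then $\sum_S18^{|S|}q(S)\le B$. For real $s\ge s_0$ and $z\in[0,1]^T$, we have $Z(T\setminus S)\le Z(T)$, and so
$$|G|\le(\varepsilon+2e^{-n})B.\tag{3}$$

**A zero-free region.** Now allow complex parameters with $|s|\le5s_0$ and $|z_p|\le9$. We claim that $|Z(R)|\ge|Z(R\setminus p)|/2>0$ for all $p\in R$. This is the usual induction for polymer models (Gruber & Kunz, 1971). We have
$$Z(R)=Z(R\setminus p)+\sum_{p\in S\subseteq R}s\,q(S)z(S)Z(R\setminus S),$$
and by induction $|Z(R\setminus S)|\le2^{|S|-1}|Z(R\setminus p)|$. The sum thus has modulus at most $\frac52s_0\,\mathrm{load}(p)\,|Z(R\setminus p)|$. Lightness bounds this by $|Z(R\setminus p)|/2$, proving the claim. It follows that $G$ is holomorphic and $|G|\le2B$ in this region.

**Continuation.** Let $z^*$ be the vector in the theorem. For $\tau\in\mathbb C$, set
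$$s(\tau)=s_0(1+\tau^2),\qquad z_p(\tau)=\tfrac12+\big(\tfrac12-\operatorname{Re}z_p^*\big)\tau^2+(\operatorname{Im}z_p^*)\,\tau .$$
For $|\tau|\le2$, these parameters lie in the zero-free region. For $\tau\in[-\frac14,\frac14]$, inequality (3) applies. The two-constants theorem (Ransford, 1995) gives
$$|G(i)|\le\big((\varepsilon+2e^{-n})B\big)^\alpha(2B)^{1-\alpha},$$
where $\alpha>0$ is the harmonic measure of the segment, seen from $i$ in the slit disc. At $\tau=i$ we have $s=0$ and $z=z^*$. Every $Z(R)$ then equals $1$, and $G(i)$ is the required sum. ∎

### B.2 Proof of Lemma 8

Marginals are evaluated at the corresponding part of $y$. Define
$$e^t=\frac{100\cdot4^\ell}{p_0},\qquad k_0=\Big\lceil\frac{\log(1/p_0)}{\log1.1}\Big\rceil,\qquad n_0=\frac{n}{4e^{t\ell}\Delta^{2k_0+1}}.$$
Both $t$ and $k_0$ are $O(m\log2m)$.

**Regular outputs.** Call $y\in\operatorname{supp}\mu$ *regular* if
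$$\mu_I\,\mu_J\le e^t\mu_{I\cap J}\,\mu_{I\cup J}\tag{4}$$
for all intersecting $I,J\subseteq[\ell]$. The integral of $\mu_I\mu_J/(\mu_{I\cap J}\mu_{I\cup J})$ against $\mu$ is at most $1$. By Markov's inequality, irregular outputs have mass at most $4^\ell e^{-t}=p_0/100$.

**The partition.** Call $a\in\operatorname{supp}\mu_I$ *linked* if there are weights $\omega^0_j>0$, for $j\in I$, such that
$$n_0\mu_J\,\omega^0(J)\le1\quad(\emptyset\ne J\subseteq I),\qquad n_0\mu_I\,\omega^0(I)\ge e^{-t|I|}.$$

Fix a regular $y$. Maximize $u([\ell])$ over positive weights $u$, subject to $F(J):=n_0\mu_Ju(J)\le1$ for all nonempty $J$. In logarithms this is a feasible linear program with bounded objective. At an optimum, every coordinate lies in a *tight* set, meaning one with $F=1$.

If $J$ is tight and meets $A$, then (4) gives $F(A\cup J)\ge e^{-t}F(A)$. So every connected component $I$ of the hypergraph of tight sets has $F(I)\ge e^{-t|I|}$, and $y_I$ is linked. Index these components by $i$. The constraint $F\le1$ on a union of components gives
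$$\mu^U\le e^{t\ell}n_0^{|U|-1}\prod_{i\in U}\mu^i.\tag{5}$$
Regular outputs have mass at least $1/(128m)$, and there are at most $\ell^\ell$ partitions. So one partition $I_1,\dots,I_r$ arises on a set of mass at least $p_0$. Fix it.

**The scale.** Let $E(c)$ be the set of $y\in\operatorname{supp}\mu$ whose $r$ blocks are linked and that satisfy $\mu^U\le c^{|U|-1}\prod_{i\in U}\mu^i$ for all nonempty $U$. By (5), $\mu(E(n_0e^{t\ell}))\ge p_0$. Hence some $c=n_0e^{t\ell}\Delta^{2j}$, with $0\le j<k_0$, satisfies
$$\mu(E(c\Delta^2))\le1.1\,\mu(E(c)).$$
Set $N=c\Delta$, which lies in the stated range.

**The set $D$.** Remove the irregular outputs from $E(c)$. Pass to a finite subset, losing at most another $p_0/100$. Then repeatedly find a block $a$ whose current marginal is positive but below $\kappa\mu^i(a)$, and remove every output containing it. These removals lose at most $r\kappa\le p_0/40$ in total.

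The remaining set $D$ has $|\nu|\ge0.95\,\mu(E(c))$, and it satisfies (a) and (b). The outputs of positive mass counted in (c) lie in $E(c\Delta^2)\setminus D$. That set has mass at most $0.15\,\mu(E(c))\le|\nu|/6$.

**The weights.** Fix weights $\omega^0$ for each linked block. Let $y\in D$, and suppose $J$ meets exactly the blocks indexed by $U$, with $|U|=k$. Add these blocks to $J$ one at a time, using (4), and then apply (b):
$$\mu_J\le e^{kt}\mu^U\prod_{i\in U}\frac{\mu_{J\cap I_i}}{\mu^i}\le e^{kt}N^{k-1}\prod_{i\in U}\mu_{J\cap I_i}.$$
So $N\mu_J\,\omega^0(J)\le H^{|J|}$, where $H=e^tN/n_0\ge1$. Dividing all weights by $H$ gives the inequality in (d).

Each block now satisfies $N\nu^i\,\omega(I_i)\ge\kappa(e^tH)^{-|I_i|}$. Decrease one of its weights to obtain equality. This gives the identity in (d), with $\Lambda=\kappa^r(e^tH)^{-\ell}$. ∎

### B.3 Proof of Lemma 9

Put $\delta_0=20\ell/(\Delta\kappa^2)$. If $\nu^U(a)>0$, then $a$ extends to a member of $D$. So Lemma 8(a) and (b) give, for every nonempty $U$,
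$$\lambda\nu^U(a)\le\delta_0^{|U|-1}\prod_{i\in U}\beta(a_i).\tag{6}$$
In the cluster formula, the partition into singletons contributes $\prod_i\beta(b_i)$. Each of the at most $(2\ell)^{2\ell}$ other partitions contributes at most $\delta_0$ times this. For large $C_0$, we have $(2\ell)^{2\ell}\delta_0\le0.01$.

By the Mecke formula, $\beta(y)\,\mathbb E_0L(V+y)$ is the expected number of transversals of $V$ with value $y$. This proves the last assertion. ∎

### B.4 Proof of Lemma 10

Here $\mathbb E$ refers to the true law of $V$ at intensity $\lambda$.

**Entropy increments.** Put $\zeta(y)=\lambda\nu(y)/\beta(y)$. Comparing the two probability mass functions gives
$$L(V)=e^{(r-1)\lambda|\nu|}\sum_{\mathcal M}\prod_{S\in\mathcal M}\zeta(S),$$
where $\mathcal M$ ranges over partitions of $V$ into transversals. The sum is at most $\exp(\sum_{S\subseteq V}\zeta(S))$. By Lemma 9, the relative entropy $\mathcal K(\lambda)=\mathbb E\log L(V)$ therefore satisfies
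$$0\le\mathcal K(\lambda)\le(r+1)\lambda|\nu|.$$

The explicit dependence of $\log L$ on $\lambda$ is $(r-1)(\lambda|\nu|-(|V|/r)\log\lambda)$. Its derivative has mean zero. Writing $R_y=L(V+y)/L(V)$, the derivative formula gives $\mathcal K'=\sum_y\nu(y)\,\mathbb E\log R_y$. Since $\sqrt R\ge1+\frac12\log R$,
$$\sum_y\nu(y)\,\mathbb E\sqrt{R_y}\ge|\nu|+\tfrac12\mathcal K'(\lambda).\tag{7}$$
Lemma 9 also gives $\mathbb ER_y\le1.01$.

**Variance increments.** Let $X$ be the sum of the bits that generate $V$, and let $F(V)=\mathbb E[X\mid V]$, with $F=0$ off the support. Since $V$ determines the number of pairs, $F$ does not depend on $\lambda$. Put $v(\lambda)=\mathbb E(X-F(V))^2$ and $d_{x,y}=F(V+y)-F(V)-x$. The derivative formula gives
$$v'(\lambda)=\sum_{x,\ y\in D}P(x,y)\,\mathbb E\,d_{x,y}^2 .$$

We claim that $v(N)\le3\eta n$. Let $v_k$ be the expected posterior variance with exactly $k$ pairs. It is nondecreasing in $k$ and at most $k/4$.

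In the protocol, reveal which users have output in $D$, the multiset of their blocks, and the inputs and outputs of everyone else. This determines the transcript, so $\mathbb E\,v_{\mathrm{Bin}(n,|\nu|)}\le\eta n$. A median of that binomial is at least $\lfloor n|\nu|\rfloor$. Hence $v_k\le2\eta n$ for $k\le n|\nu|$.

Now let $k$ be Poisson with mean $u=N|\nu|\le n|\nu|/4$. When $k\ge4u$, we have $k\le4(k-u)^2/(9u)$. These values of $k$ contribute at most $1/9$ to $\mathbb Ev_k$. Since $1/9\le\eta n$ by Observation 4, the claim follows.

**Choosing $\lambda$.** Let $g=\sqrt L\,e^{i\pi F}$. The quantity in the lemma equals
$$\operatorname{Re}\sum_{x,\ y\in D}P(x,y)\,\mathbb E\big[\sqrt{R_y}\,e^{i\pi d_{x,y}}\big].$$
By (7) and Cauchy–Schwarz, it is at least $|\nu|+\frac12\mathcal K'-\pi\sqrt{1.01|\nu|v'}$. Average over $\lambda\in[\lambda_1,N]$, where $\lambda_1=N/(20\ell)$. By Jensen's inequality, the average is at least
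$$|\nu|-\frac{\mathcal K(\lambda_1)}{1.9N}-\pi\sqrt{\frac{1.01\,|\nu|\cdot3\eta n}{0.95N}}\ \ge\ (1-0.06-0.02)|\nu|.$$
So some $\lambda$ has the required property. ∎

### B.5 Proof of Lemma 11

The points of $W$ form a Poisson cluster process. Its clusters are the outputs $y\in D$, with intensity $\lambda\nu$, and the single blocks, with intensity $\beta$.

For a sequence of symbols $u$, let $\psi(u)$ be the expected number of ordered tuples of distinct points that lie in one cluster and bear these symbols. Let $\varphi(u)$ be the same expectation with each tuple weighted by the product of its $\omega$-weights. Let $\Phi(u)$ be the weighted expectation without the restriction to one cluster. The cluster formula gives
$$\Phi(u)=\sum_{\text{partitions}}\ \prod_{\text{parts }A}\varphi(u_A).\tag{8}$$
We delete elements in three steps.

**Step 1: rigid families.** Delete every element that belongs to a rigid family. By Lemma 9, the expected number of families in $W$ with a given rigid value $(a_i)_{i\in U}$ is at most
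$$1.01\prod_{i\in U}2\beta(a_i)\le2^{\ell+1}N\mu^U(a)/\Delta .$$
Summing over $a$ and $U$ shows that this step deletes at most $2\ell4^\ell N/\Delta$ elements in expectation. Property (i) follows.

**Step 2: points of high degree.** Let $d(p)$ be the sum of $\varphi(y_S)$ over all ordered tuples $S$ of at most $\ell$ distinct points of $W$ that contain $p$. Delete every element with a point satisfying $d(p)>\Delta$. By the cluster formula,
$$\mathbb E\sum_pd(p)\le\ell\sum_{k\le\ell}\ \sum_{u\in\Omega^k}\varphi(u)\sum_{\text{partitions}}\ \prod_A\psi(u_A).$$

Single-block clusters contribute no more to $\varphi$ or $\psi$ than whole outputs do. So in expanding $\varphi(u)$, it suffices to sum over $y\in D$, with intensity $2N\nu(y)$, and over at most $\ell^k$ ordered choices of positions. If the part $A$ occupies the positions $J$, the symmetry of $\mu$ gives
$$\psi(u_A)\le2\ell^{|J|}N\mu_J(y_J).$$
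By Lemma 8(d), $\omega(J)\psi(u_A)\le2\ell^{|J|}$. There are at most $\ell^k$ partitions, and so
$$\mathbb E\sum_pd(p)\le2\ell^2(2\ell^3)^\ell N.$$
This step therefore deletes at most $(2m)^{O(m)}N/\Delta$ elements in expectation.

**Step 3: points of high load.** Let $S$ be any set of remaining points, of any size. Charging each part in (8) to its first point gives
$$\Phi(y_S)\le\prod_{p\in S}(1+d(p))\le(2\Delta)^{|S|}.$$
Compute loads among the remaining points, and insert the factor $(2\Delta)^{|S|}/\Phi(y_S)\ge1$ into each term. Then extend the sum to all sets of points of $W$. By the definition of $\Phi$,
$$\mathbb E\sum_p\mathrm{load}(p)\le\sum_{j\ge1}(72\,\xi\Delta)^j\,Q(\Omega^j)\le\sum_{j\ge1}(144\,\xi\Delta)^j\le288\,\xi\Delta\le1 .$$
Delete every element with a point of load above $\gamma^m/(20n)$. In expectation this removes at most $5760\,n\,\xi\Delta^{m+1}\le N/\Delta$ elements. Deletions only decrease loads, so (ii) holds.

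**Effect on transversals.** By the Mecke formula,
$$\lambda e_0=\mathbb E\sum_{S\subseteq V}\zeta(S)\big(1-\chi(W,S)\big),$$
where $S$ ranges over transversals and $\zeta$ is as in B.4. For an element $b\in V$, put $\deg(b)=\sum_{b\in S\subseteq V}\zeta(S)$. Then $\lambda e_0$ is at most the expected sum of $\deg(b)$ over deleted $b\in V$.

Group pairs of transversals by the set $U$ of types in which they share an element. Lemma 9 and (6) give
$$\mathbb E\sum_{b\in V}\deg(b)^2\le1.01\sum_{U\ne\emptyset}|U|\sum_a\frac{(\lambda\nu^U(a))^2}{\prod_{i\in U}\beta(a_i)}\le2\ell\,2^\ell\lambda .$$
The three steps delete at most $(2m)^{O(m)}N/\Delta$ elements in expectation. By Cauchy–Schwarz and $\lambda\ge N/(20\ell)$, we obtain $e_0\le(2m)^{O(m)}\Delta^{-1/2}$, which is (iii). ∎
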